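# Cascading Non-Stationary Bandits: Near-Optimal Regret in the Number of Item Replacements

Claude

*Autonomous unpublished manuscript*

## Abstract

User preferences drift constantly, but the set of items worth showing often changes slowly. We study cascading bandits with $L$ items, lists of length $K$, and attraction probabilities that may change at each of $n$ steps. Existing regret bounds charge for all of these changes. We show that it suffices to count the number $M$ of single-item replacements in the optimal set. For every $K<L$, the minimax regret is
$$\frac{L-K}{L}\,\min\Big\{n,\ \sqrt{Ln\Big(1+\frac{M}{\min\{K,L-K\}}\Big)}\Big\}$$
up to a factor $O(\sqrt{\ln n})$. For $K\le L/2$ the non-trivial rate is $\sqrt{Ln(1+M/K)}$, so one replacement counts as only $1/K$ of a breakpoint. We give one algorithm that attains the rate when $M$ is known, and another that attains it up to logarithmic factors with no knowledge of the changes. Neither needs an assumption on gaps, on the size of changes, or on the time between them.

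## 1 Introduction

Online learning to rank improves a ranked list by using the clicks it receives. Cascading bandits [Kveton et al., 2015] are a basic model of this task. An agent shows $K$ out of $L$ items, and the user reads down the list until an item attracts a click. When preferences are fixed and $L\ge4K$, the minimax regret over $n$ steps is $\tilde\Theta(\sqrt{Ln})$ [Vial et al., 2022].

Li and de Rijke [2019] let preferences change at $\Upsilon$ unknown *breakpoints*. With $\Upsilon$ known, the better of their two algorithms has regret $O(L\sqrt{n\Upsilon\ln n}/\Delta)$, where $\Delta$ is the smallest gap. Wang et al. [2021] reduced the leading term to $\sqrt{Ln\Upsilon\ln n}$ for large, well-separated changes, and gave an $\Omega(\sqrt{Ln\Upsilon})$ lower bound.

The number of breakpoints overstates the difficulty in two ways. It counts changes that leave the optimal set intact, so a daily cycle in click rates already gives $\Upsilon=n-1$. It also charges as much for one trending item as for a complete turnover of the list. We instead count the items that enter the optimal set. The obstacle is that attraction probabilities can then no longer be estimated, since they may differ at every step. The reward is also nonlinear in them, and they determine which items are observed.

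Our contributions are as follows. (1) We propose CascadeShuffle and prove a gap-free regret bound in terms of item replacements. (2) We propose CascadeDuel, which has the same bound up to logarithmic factors without knowing the number of replacements. (3) We prove a lower bound that matches both, up to logarithmic factors, for every list length. (4) We deduce that CascadeDuel is also near-optimal under an unknown variation budget.

## 2 Background

The item set is $\mathcal D=[L]=\{1,\dots,L\}$, and $1\le K<L$. Throughout,
$$J=L-K,\qquad p=K/L,\qquad k=\min\{K,J\},\qquad m=KJ/L .$$
Note that $1/2\le m\le k\le2m$. For a vector $f$ and a set $C$, we write $f(C)$ for the sum of the entries of $f$ over $C$, and $\mathbf 1_C$ for the indicator vector. The Kullback–Leibler divergence between Bernoulli distributions is denoted by $\mathrm{kl}$.

### 2.1 Cascade Model

In the cascade model [Craswell et al., 2008], item $a$ has an attraction probability $\alpha(a)\in[0,1]$. The attraction indicators $\mathbf A(a)\sim\mathrm{Bernoulli}(\alpha(a))$ are independent. The user clicks the highest-ranked attractive item, if there is one. A list whose item set is $C$ therefore receives a click with probability
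$$r(C)=1-\prod_{a\in C}(1-\alpha(a)),$$
whatever its order.

### 2.2 Cascading Bandits

At step $t$, the agent shows an ordered list $\mathbf R_t$ of $K$ distinct items. New attraction indicators are drawn, independently of the past and of the list. The agent sees only which item, if any, is clicked.

## 3 Cascading Non-Stationary Bandits

### 3.1 Problem Setup

The vectors $\alpha_1,\dots,\alpha_n\in[0,1]^L$ are arbitrary and fixed in advance. Let $r_t$ be the click probability under $\alpha_t$, let $\mathcal D_t^*$ be a set of $K$ most attractive items, and let $r_t^*=r_t(\mathcal D_t^*)$. As in [Li and de Rijke, 2019], the regret is
$$R(n)=\mathbb E\sum_{t=1}^n\big(r_t^*-r_t(\mathbf R_t)\big).$$

We measure non-stationarity through a *reference sequence* $U_1,\dots,U_n$ of deterministic $K$-sets, which the agent does not know. Its number of *replacements* $M$, its *slack* $S$, and its *effective number of epochs* $N$ are
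$$M=\sum_{t=2}^n|U_t\setminus U_{t-1}|,\qquad S=\sum_{t=1}^n\big(\alpha_t(\mathcal D_t^*)-\alpha_t(U_t)\big),\qquad N=1+\frac Mm .$$
The main case is $U_t=\mathcal D_t^*$, for which $S=0$. Allowing slack lets the bounds ignore exchanges between nearly tied items. For an interval $I$, the quantities $M_I,S_I,N_I$ are defined in the same way from $(U_t)_{t\in I}$.

### 3.2 Algorithms

CascadeShuffle keeps an inclusion probability $x(a)$ for each item. It shows its items in random order and runs mirror descent on importance-weighted clicks. It makes no correction for items that the user did not examine. Define
$$d(y,x)=\sum_{a}\mathrm{kl}(y(a),x(a)),\qquad \mathcal X_\gamma=\big\{x\in[\gamma p,\,1-\gamma(1-p)]^L:\ x(\mathcal D)=K\big\}.$$

> **Algorithm 1: CascadeShuffle$(\tau,\Lambda)$**
>
> Set $\gamma=\sqrt{L\Lambda/\tau}$, $\eta=\gamma p$ and $x=p\mathbf 1$. At each step:
>
> 1. *Propose.* Draw a $K$-set $Q$ with $\Pr(a\in Q)=x(a)$ for all $a$.
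> 2. *Train.* Show $Q$ in uniformly random order and set $g(a)=\mathbb 1\{a\text{ is clicked}\}/x(a)$. If $\gamma\le1/2$, replace $x$ by $\arg\min_{y\in\mathcal X_\gamma}\{d(y,x)-\eta\langle g,y\rangle\}$. Otherwise leave $x$ unchanged.

To draw $Q$, place intervals of lengths $x(a)$ end to end and take those hit by $u,u+1,\dots,u+K-1$, with $u$ uniform on $[0,1)$ [Madow, 1949]. The update is a separable problem with one linear equality constraint, so it reduces to a one-dimensional search.

CascadeDuel learns the time scale $\tau$. A *leader* runs Algorithm 1, and *challengers* run it on randomly chosen time windows. When a challenger clearly beats the leader, the leader restarts with twice its learning rate. Set
$$\Lambda=\ln(e^2+n),\qquad H=1+\lfloor\log_2n\rfloor,\qquad b(\tau)=J\sqrt{\Lambda\tau/L},\qquad b_*=b(n).$$
If $n<L\Lambda$, CascadeDuel shows uniformly random lists. Suppose now that $n\ge L\Lambda$. A *window* is a dyadic interval $\{(l-1)2^j+1,\dots,l2^j\}\subseteq[n]$, with $j\ge0$ and $l\ge1$. A window $W$ is *short* if $|W|\le L\Lambda$ and *long* otherwise. Let
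$$b_W=b(\max\{|W|,L\Lambda\}),\qquad \theta_W=100\,b_W,\qquad B_i=1000\cdot2^iHb_* .$$

> **Algorithm 2: CascadeDuel, phase $i=0,1,\dots$, starting at step $t_0$**
>
> Start the leader, a new copy of CascadeShuffle$(n/4^i,\Lambda)$. Mark each window $W\subseteq[t_0,n]$ independently with probability $q_W=\theta_W/B_i$. Give each marked window a challenger, a new copy of CascadeShuffle$(|W|,\Lambda)$. At each step $t$:
>
> 1. The leader proposes $P_t$. The *owner* of $t$ is the challenger, retired or not, of the shortest marked window containing $t$. If the owner exists and has not retired, it proposes $Q_t$. Otherwise $Q_t=P_t$.
> 2. Draw one of four modes uniformly at random.
>    - Mode 1: the leader trains on $P_t$.
>    - Mode 2: the owner trains on $Q_t$. If there is no unretired owner, show $P_t$.
>    - Mode 3: show $Q_t$ with $P_t\cap Q_t$ on top. A click in $Q_t\setminus P_t$ is a *win* for the owner.
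>    - Mode 4: show $P_t$ with $P_t\cap Q_t$ on top. A click in $P_t\setminus Q_t$ is a *loss* for the owner.
> 3. Let $W$ be the owner's window. Its *score* is its wins minus its losses. If the score is at least $\theta_W$, then $W$ raises an *alarm* and phase $i+1$ starts at step $t+1$. If the score is at most $-\theta_W$, or there are at least $200\,b_W^2/\Lambda$ losses, the challenger *retires*.

Placing the common items on top removes their clicks from the comparison. This keeps the variance small enough when $K$ is close to $L$.

## 4 Analysis

We first bound the regret of the two algorithms, then prove a lower bound, and then discuss the consequences.

### 4.1 Regret Upper Bound

**Theorem 1.** *Let $N\ge1$, $\tau=n/N$ and $\Lambda=\ln(e^2+n/N)$. If some reference sequence has at most $N$ effective epochs and has slack $S$, then CascadeShuffle$(\tau,\Lambda)$ satisfies*
$$R(n)\le4(L-K)\sqrt{\frac{nN\ln(e^2+n/N)}{L}}+S .$$

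The full proof is in Appendix A.1. It has three steps.

*Step 1.* An optimal item is at least as likely to be clicked in any shuffled list containing it as in the shuffled optimal list. This bounds the regret by a linear regret in the vectors $g$.

*Step 2.* Mirror descent pays at most $\Lambda/\eta$ per replacement, and at most $2m\Lambda/\eta$ for the initial set.

*Step 3.* For $\eta=\gamma p$, the variance term cancels against the uniform part of the comparator. What remains is proportional to the number of clicks, which is at most one per step.

**Theorem 2.** *CascadeDuel uses only $n$, $L$ and $K$. There is a universal constant $c$ such that, with $\Lambda=\ln(e^2+n)$, for all reference sequences simultaneously,*
$$R(n)\le c\,\Lambda^{3/2}(L-K)\sqrt{\frac nL\Big(1+\frac Mm\Big)}+c\,\Lambda^2S .$$

The full proof is in Appendix A.2. It has four steps.

*Step 1.* A challenger rarely raises an alarm where the leader does well. It is likely to raise one where the leader does badly and few items are replaced.

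*Step 2.* This bounds the leader's regret before the first alarm of a phase.

*Step 3.* The retirement rule keeps the cost of the challengers at $O(b_*)$ per phase.

*Step 4.* Once the leader is fast enough, each phase is the last with probability at least $3/4$.

### 4.2 Regret Lower Bound

For an integer $\tau\ge1$, consider the following random instance. Split $[n]$ into blocks of length $\tau$, the last possibly shorter. For each block, draw an independent uniform $K$-set $D$ and set
$$\alpha_t=\beta(\mathbf 1+\epsilon\mathbf 1_D),\qquad \beta=\frac1{4K},\qquad \epsilon=\frac13\min\{1,\sqrt{L/\tau}\}.$$

**Theorem 3.** *For all $1\le K<L$, $n\ge1$ and $M\ge0$, and every algorithm, there is an instance whose optimal sets have at most $M$ replacements and on which*
$$R(n)\ge\frac{L-K}{120\,L}\min\Big\{n,\sqrt{Ln(1+M/m)}\Big\}.$$

*Proof.* Fix a block and condition on everything before it. For any item set $C$, let $\mathbb P_C$ be the law of the interaction in this block under $\beta(\mathbf 1+\epsilon\mathbf 1_C)$. Fix a step $t$ in the block and let $w=\mathbb E|D\setminus\mathbf R_t|$.

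Any $K-1$ items are all unattractive with probability at least $1-2\beta K=1/2$. Exchanging an item outside $D$ for one in $D$ thus raises the click probability by at least $\beta\epsilon/2$. So the expected regret at step $t$ is at least $\beta\epsilon w/2$.

Draw $a\in D$ and $a'\notin D$ uniformly, and put $D_0=D\setminus\{a\}$ and $D'=D_0\cup\{a'\}$. The triples $(D,a,a')$ and $(D',a',a)$ have the same law. Hence
$$\mathbb E\,\mathbb P_D(a\in\mathbf R_t)=1-w/K,\qquad \mathbb E\,\mathbb P_{D'}(a\in\mathbf R_t)=w/J .$$
Since $1/K+1/J=1/m$, subtracting gives
$$1-w/m\le\mathbb E\,\mathrm{TV}(\mathbb P_D,\mathbb P_{D'})\le2\,\mathbb E\,\mathrm{TV}(\mathbb P_{D_0},\mathbb P_D).$$

By the chain rule and data processing, each display of $a$ contributes at most $\mathrm{kl}(\beta,\beta(1+\epsilon))\le2\beta\epsilon^2$ to $\mathrm{KL}(\mathbb P_{D_0}\|\mathbb P_D)$. Given $D_0$, the item $a$ is uniform over $J+1$ items. Under $\mathbb P_{D_0}$ it is therefore displayed at most $\tau\min\{1,K/J\}\le2\tau K/L$ times on average. So the average divergence is at most $\tau\epsilon^2/L\le1/9$.

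The inequalities of Pinsker and Jensen now give $1-w/m\le2/\sqrt{18}<1/2$. Thus $w\ge m/2$, and some realization of the instance has
$$R(n)\ge\frac{n\beta\epsilon m}{4}=\frac{nJ}{48L}\min\{1,\sqrt{L/\tau}\}.\tag{1}$$

Finally, let $N=1+M/m$ and $\kappa=1+\lfloor M/(2m)\rfloor\ge N/3$, and take $\tau=\lceil n/\kappa\rceil\le\max\{1,6n/N\}$. There are at most $(\kappa-1)k\le M$ replacements. The claim follows from (1), since $48\sqrt6<120$. ∎

### 4.3 Discussion

Uniformly random lists have regret at most $nJ/L$ (Lemma 2(c)). Theorems 1 and 3 therefore determine the minimax regret within a factor $O(\sqrt{\ln(e^2+n/N)})$, for all $n,L,K,M$. Four cases show what is gained.

- **Breakpoints.** With $\Upsilon$ breakpoints, $N\le1+2\Upsilon$. Theorem 1 gives $O(\sqrt{Ln(1+\Upsilon)\ln n})$, which removes a factor $\sqrt L/\Delta$ from the bound of Li and de Rijke.
- **Harmless drift.** If the optimal set never changes, the regret is $\tilde O(\sqrt{Ln})$. This holds even if all probabilities move by a constant at every step, in which case breakpoint and variation bounds are linear in $n$.
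- **Local changes.** Changing one probability forces at most one replacement. If each breakpoint affects one item and $K\le L/2$, the regret is $\tilde O(\sqrt{Ln(1+\Upsilon/K)})$. For $\Upsilon\ge K$, this is below the worst-case rate $\sqrt{Ln\Upsilon}$ by a factor $\sqrt K$, up to logarithms.
- **Long lists.** The rate $\sqrt{Ln\Upsilon}$ is not tight uniformly in $K$. For $K=L-1$, the non-trivial rate is $\tilde\Theta(\sqrt{n(1+M)/L})$.

The slack term also covers gradual change. Define the variation
$$\sum_{t=2}^n\ \max_{|C|=k}\ \sum_{a\in C}|\alpha_t(a)-\alpha_{t-1}(a)| .$$
It is at most the $\ell_1$ variation, and at most $k$ times the $\ell_\infty$ variation.

**Corollary 4.** *Let $\Psi=J\sqrt{n/L}+(J^2V/L)^{1/3}n^{2/3}$. On instances with variation at most $V$, CascadeDuel has regret $O(\Lambda^2\Psi)$. Every algorithm has regret $\Omega(\min\{nJ/L,\Psi\})$ on some such instance.*

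*Proof.* Let $\tau^*=(nJ/(V\sqrt L))^{2/3}$, which is $\infty$ if $V=0$, and let $\tau=\min\{n,\lceil\tau^*\rceil\}$. On each block of length $\tau$, let $U_t$ be the optimal set at the block's first step. Then $N\le3n/\tau$, so $J\sqrt{nN/L}\le\sqrt3\,\Psi$. The slack at a step is at most twice the variation since the start of its block, so $S\le2(\tau-1)V\le2\Psi$. Theorem 2 gives the upper bound.

The instance of Section 4.2 has no variation if $\tau=n$. Otherwise its variation is at most $(n/\tau)k\beta\epsilon\le nJ/(\sqrt L\,\tau^{3/2})\le V$. Either $\tau=1$ or $\tau\le\min\{n,2\tau^*\}$, so (1) gives the lower bound. ∎

## 5 Related Work

Cascading bandits were introduced by Kveton et al. [2015], and Vial et al. [2022] found their stationary minimax rate up to logarithms for $L\ge4K$. The closest non-stationary results are those of Li and de Rijke [2019] and Wang et al. [2021]. The upper bound of Wang et al. requires long epochs, and it depends on the smallest gap and the smallest change. Chen et al. [2021] treat combinatorial bandits with triggered arms, which include cascades. Wei and Luo [2021] give a general reduction that makes optimistic algorithms adapt to unknown non-stationarity. All of these non-stationary bounds depend on the breakpoints or the variation of the reward distributions. Our contribution is the dependence on item replacements alone, at the right rate for every $K$.

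For $K=1$, bounds in the number of best-arm switches are known, both when this number is given [Auer et al., 2002] and when it is not [Suk and Kpotufe, 2022; Abbasi-Yadkori et al., 2023]. For semi-bandits, Gokcesu and Kozat [2022] already count the replacement of one arm as a fraction of a switch. Their losses are additive and every chosen arm is observed. Neither property holds in the cascade model.

CascadeShuffle is built from known tools. These are mirror descent for semi-bandits [Audibert et al., 2014], tracking by projection [Herbster and Warmuth, 2001], and a regularizer with a $(1-x)\ln(1-x)$ term [Zimmert et al., 2019]. BatchRank [Zoghi et al., 2017] and TopRank [Lattimore et al., 2018] also randomize the order, to compare items fairly. The click probabilities in a shuffled list, used in Lemma 1, are the Shapley values of $r$ [Shapley, 1953].

CascadeDuel borrows randomly scheduled multi-scale tests from Auer et al. [2019], Wei and Luo [2021], and Suk and Kpotufe [2022]. Its overall design follows Zhang [2026], who studies adversarial multi-armed bandits. That design has a main learner, dyadic challengers trained on separate steps, and a learning rate that doubles when the challengers succeed. Zhang's challengers test single arms. Ours track whole lists through replacements, and they are judged by a low-variance duel specific to cascades.

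## 6 Conclusion

The regret of cascading non-stationary bandits is governed by how many items enter the optimal set. We have determined this dependence up to logarithmic factors for all list lengths, and shown that it can be attained without prior knowledge of the changes. Two questions remain. First, we have not closed the logarithmic gaps, which are $\sqrt{\ln n}$ for known $M$ and $\ln^{3/2}n$ for unknown $M$. Second, our results are theoretical and the constants of CascadeDuel are large, so a practical version still has to be designed and tested.

## A Proofs

### A.1 Proof of Theorem 1

Fix a step and omit its index. For an item set $C$, let $h(C)=\mathbb E[1/(1+\mathbf A(C))]$. In a uniformly shuffled list, the click falls uniformly on one of the attractive items. An item $a$ in a shuffled set $Q$ is therefore clicked with probability $\alpha(a)h(Q\setminus\{a\})$. Let
$$\phi(a)=\alpha(a)\min\{h(C):\ a\notin C,\ |C|=K-1\}$$
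be the smallest value of this probability. In Algorithm 1, item $a$ is shown with probability $x(a)$, so
$$\mathbb E[g_t(a)\mid\text{past}]\ge\phi_t(a).\tag{2}$$

**Lemma 1.** *For all $K$-sets $U,P,Q$:*

*(a) $\phi(U)\ge r^*-(\alpha(\mathcal D^*)-\alpha(U))$.*

*(b) $r(P)-r(P\cap Q)\le6m\,\phi(\mathcal D\setminus Q)$.*

*Proof.* (a) Number the items by decreasing attraction, so that $\mathcal D^*=[K]$. The function $h$ is symmetric and nonincreasing in the attraction probabilities of its items. The minimum defining $\phi(a)$ is thus attained at $[K]\setminus\{a\}$ for $a\le K$, and at $[K-1]$ for $a\ge K$. In particular, on $\mathcal D^*$ the values of $\phi$ are the click probabilities in the shuffled optimal list. So $\phi(\mathcal D^*)=r^*$.

For $a<K$, the outcomes in which $a$ and $K$ are both attractive contribute equally to $\phi(a)$ and $\phi(K)$. Hence
$$\phi(a)-\phi(K)=\big[\alpha(a)(1-\alpha(K))-\alpha(K)(1-\alpha(a))\big]\,h([K-1]\setminus\{a\})\le\alpha(a)-\alpha(K).$$
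For $a'>K$,
$$\phi(K)-\phi(a')=(\alpha(K)-\alpha(a'))\,h([K-1])\le\alpha(K)-\alpha(a').$$
Thus $\phi(a)-\phi(a')\le\alpha(a)-\alpha(a')$ whenever $a\le K<a'$. Match $\mathcal D^*\setminus U$ with $U\setminus\mathcal D^*$ and sum over the pairs.

(b) Let $s=\alpha(P\cap Q)$. At most $\min\{K,2J\}\le2k$ items of $\mathcal D^*$ lie outside $P\cap Q$, so $\alpha(\mathcal D^*)\le s+2k$. By Jensen's inequality, $h(C)\ge1/(1+\alpha(C))$, and therefore $\phi(a)\ge\alpha(a)/(1+s+2k)$. It follows that
$$r(P)-r(P\cap Q)\le e^{-s}\alpha(P\setminus Q)\le e^{-s}(1+s+2k)\,\phi(\mathcal D\setminus Q).$$
Finally, $e^{-s}(1+s+2k)\le1+2k\le6m$. ∎

**Lemma 2.** *Let $\tau>0$, $\Lambda\ge\max\{2,\ln\tau\}$ and $b=J\sqrt{\Lambda\tau/L}$. Run CascadeShuffle$(\tau,\Lambda)$ on a fixed subset $T$ of an interval $I$, and let $Q_t$ be its proposals. Then:*

*(a) $\mathbb E\sum_{t\in T}(r_t^*-r_t(Q_t))\le S_I+2b\,(N_I+|T|/\tau)$.*

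*(b) $\mathbb E\sum_{t\in T}\phi_t(\mathcal D\setminus Q_t)\le2J|T|/K$.*

*(c) A proposal drawn with $x=p\mathbf 1$ has expected regret at most $J/L$.*

*Proof.* Relabel the steps of $T$ as $1,\dots,|T|$. Passing to a subsequence increases neither the slack nor, by the triangle inequality, the number of replacements. Let $c_t=\langle g_t,x_t\rangle$, which is the indicator of a click, and let $v_t=\langle g_t,\mathbf 1-x_t\rangle$. By (2) and Lemma 1(a),
$$\mathbb E\sum_t(r_t^*-r_t(Q_t))\le S_I+\mathbb E\sum_t\langle g_t,\mathbf 1_{U_t}-x_t\rangle,\qquad \mathbb E\,\phi_t(\mathcal D\setminus Q_t)\le\mathbb E\,v_t.\tag{3}$$

If $x_t=p\mathbf 1$, then $\mathbb Ec_t\ge p\,\phi_t(\mathcal D_t^*)=p\,r_t^*$. This proves (c). If $\gamma>1/2$, then $x_t=p\mathbf 1$ always. In that case (a) follows from $J/L\le2\gamma J/L=2b/\tau$, and (b) follows from $v_t=(J/K)c_t$. Assume from now on that $\gamma\le1/2$.

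*One update.* Let $u=\eta g_t$. Its entries lie in $[0,1]$, because $x_t(a)\ge\gamma p=\eta$. Define $\tilde x$ by $\operatorname{logit}\tilde x=\operatorname{logit}x_t+u$, coordinatewise. Then
$$d(y,\tilde x)-d(y,x_t)=-\langle u,y\rangle+\sum_a\ln\big(1+x_t(a)(e^{u(a)}-1)\big).$$
So $x_{t+1}$ is the Bregman projection of $\tilde x$ on $\mathcal X_\gamma$, and $d(y,x_{t+1})\le d(y,\tilde x)$ for all $y\in\mathcal X_\gamma$.

Applying $e^z\le1+z+z^2$, valid for $z\le1$, to a centered Bernoulli variable gives
$$\ln(1+x(e^u-1))\le xu+x(1-x)u^2\qquad\text{for }x,u\in[0,1].$$
Since $x_t(a)g_t(a)^2=g_t(a)$, we obtain
$$\langle g_t,y-x_t\rangle\le\frac{d(y,x_t)-d(y,x_{t+1})}{\eta}+\gamma p\,v_t\qquad\text{for all }y\in\mathcal X_\gamma.\tag{4}$$

*The uniform comparator.* We have
$$\langle g_t,p\mathbf 1-x_t\rangle=p\,v_t-(1-p)c_t.\tag{5}$$
Summing (4) with $y=p\mathbf 1=x_1$ gives $(1-\gamma)p\sum_tv_t\le(1-p)|T|$. Together with (3), this proves (b).

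*The moving comparator.* Let $y_t=(1-\gamma)\mathbf 1_{U_t}+\gamma p\mathbf 1\in\mathcal X_\gamma$. Any two coordinates of $\operatorname{logit}x_t$ differ by at most
$$\ln\frac1{\gamma^2p(1-p)}=\ln\frac{\tau}{\Lambda m}\le\Lambda .$$
The vectors $y_t$ are permutations of one another, so
$$d(y_t,x_t)-d(y_{t-1},x_t)=\langle\operatorname{logit}x_t,\,y_{t-1}-y_t\rangle\le(1-\gamma)\Lambda\,|U_t\setminus U_{t-1}| .$$
By convexity, and because $eL/k\le1/(\gamma^2p(1-p))$,
$$\frac{d(y_1,x_1)}{1-\gamma}\le K\ln\frac LK+J\ln\frac LJ\le k\ln\frac{eL}k\le2m\Lambda .$$

Now sum (4) with $y=y_t$ and use (5):
$$(1-\gamma)\sum_t\langle g_t,\mathbf 1_{U_t}-x_t\rangle+\gamma p\sum_tv_t-\gamma(1-p)\sum_tc_t\le\frac{(1-\gamma)\Lambda(2m+M_I)}{\gamma p}+\gamma p\sum_tv_t .$$
The terms in $v_t$ cancel. Since $m/p=J$ and $c_t\le1$,
$$\sum_t\langle g_t,\mathbf 1_{U_t}-x_t\rangle\le\frac{2J\Lambda N_I}{\gamma}+\frac{2\gamma J|T|}{L}=2b\Big(N_I+\frac{|T|}\tau\Big).$$
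Together with (3), this proves (a). ∎

Theorem 1 follows from Lemma 2(a) with $T=I=[n]$ and $\tau=n/N$. ∎

### A.2 Proof of Theorem 2

If $n<L\Lambda$, Lemma 2(c) gives $R(n)\le nJ/L\le b_*$. Assume that $n\ge L\Lambda$. Then
$$2\le\Lambda\le J\Lambda\le b_W\le b_*,\qquad q_W\le\frac1{10H}.$$
There are $H$ window lengths and at most $2n$ windows. Fix a reference sequence. Call a window *calm* if it is short or if $M_W\le m$. Subwindows of calm windows are calm.

Fix a phase $i$ that starts at $t_0$, and condition on the history before it. For the analysis, extend the phase to step $n$: a challenger that raises an alarm simply retires. The true and extended phases agree up to and including the first alarm.

Let $F$ be the set of steps in $[t_0,n]$ whose mode is not 1. Define
$$\rho_t=r_t^*-r_t(P_t),\qquad \sigma_t=r_t^*-r_t(Q_t),\qquad z_t=\rho_t\,\mathbb 1\{t\in F\}.$$
All three lie in $[0,1]$. Let $\mathcal G$ be generated by $F$ and all of the leader's proposals, so that $z$ is $\mathcal G$-measurable.

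The leader learns only outside $F$, and the vectors $\alpha_t$ are fixed in advance. Hence, given $\mathcal G$, the marks and the attraction indicators on $F$ keep their original independent laws. The modes on $F$ are independent and uniform on $\{2,3,4\}$.

Let $T_W$ be the set of steps of $W\cap F$ that lie in no marked proper subwindow of $W$. The state and score of the challenger of $W$ change only on $T_W$. These sets are disjoint for distinct marked windows. So, given $\mathcal G$ and the marks, the challengers' runs are independent. The run of a marked window $W$ depends on the other marks only through $T_W$. At $t\in T_W$, the score increment $\xi_t\in\{-1,0,1\}$ of an unretired challenger satisfies
$$\mathbb E[\xi_t\mid\mathcal G,\text{marks},\text{past},Q_t]=\frac{r_t(Q_t)-r_t(P_t)}3=\frac{\rho_t-\sigma_t}3.\tag{6}$$

#### Step 1: One challenger

**Lemma 3.** *Condition on $\mathcal G$ and the marks, and let $W$ be marked.*

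*(a) If $z(W)\le\theta_W$, then $W$ raises an alarm with probability at most $1/n$.*

*(b) If $W$ is calm, $S_W\le b_W$ and $z(T_W)\ge6\theta_W$, then $W$ raises an alarm with probability at least $1/2$.*

*Proof.* Write $\theta=\theta_W$ and $b=b_W$.

(a) Let $\lambda=6\Lambda/\theta\le0.06$. By (6) and $\sigma_t\ge0$, the running product of the factors $(1+\lambda\xi_t)e^{-\lambda\rho_t/3}$, stopped at retirement, is a nonnegative supermartingale. At an alarm, the score is at least $\theta$ and there are at most $\theta^2/(50\Lambda)$ losses. The logarithm of the product is then at least
$$\theta\ln(1+\lambda)+\frac{\theta^2}{50\Lambda}\ln(1-\lambda^2)-\frac{\lambda\theta}3\ \ge\ \frac{3\lambda\theta}4-\frac{2\lambda^2\theta^2}{50\Lambda}-\frac{\lambda\theta}3\ \ge\ \Lambda .$$
By Ville's inequality, this has probability at most $e^{-\Lambda}\le1/n$.

(b) Let $T$ be the shortest initial part of $T_W$ with $z(T)\ge6\theta$, so that $z(T)\le6\theta+1$. Let the challenger run through all of $T$, ignoring its stopping rules. This run agrees with the actual one until the latter stops.

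Each $Q_t$ is drawn before the mode at $t$. So the expected sum over $T$ of a function of $(t,Q_t)$ is three times its expected sum over the mode-2 steps. Given the set of those steps, Lemma 2 applies. For long $W$ we have $N_W\le2$, and Lemma 2(a) gives
$$\mathbb E\sum_{t\in T}\sigma_t\le3\,\big(b+2b(2+1)\big)=21b .$$
For short $W$ the challenger has $\gamma\ge1$, and Lemma 2(c) gives the smaller bound $|W|J/L\le b$.

A loss at step $t$ has conditional probability $(r_t(P_t)-r_t(P_t\cap Q_t))/3$. By Lemmas 1(b) and 2(b),
$$\mathbb E[\text{losses}]\le6m\cdot\frac{2J|W|}K=\frac{12J^2|W|}L\le\frac{12b^2}\Lambda .$$
Therefore
$$\mathbb E\sum_{t\in T}\xi_t^2=2\,\mathbb E[\text{losses}]+\mathbb E\sum_{t\in T}\xi_t\le12b^2+3\theta .$$

The inequalities of Markov and Kolmogorov now bound the probabilities of three bad events:

- $\sum_{t\in T}\sigma_t>\theta$ has probability at most $0.21$.
- Reaching $200b^2/\Lambda$ losses has probability at most $0.06$.
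- The martingale with increments $\xi_t-(\rho_t-\sigma_t)/3$ leaves $[-\theta/2,\theta/2]$ with probability at most $4(12b^2+3\theta)/\theta^2\le0.07$.

With probability at least $1/2$, none of them occurs. The score then never falls below $-\theta/3-\theta/2>-\theta$, and it ends at no less than $2\theta-5\theta/6>\theta$. So the challenger raises an alarm before it can retire. ∎

#### Step 2: The leader's regret in a phase

Let $t^\dagger$ be the smallest right endpoint of a window that raises an alarm in the extended phase, or $n$ if there is none. The true phase ends no later than $t^\dagger$. Let $Y=z([t_0,t^\dagger])$.

**Lemma 4.** $\mathbb EY=O(B_i+\sqrt N\,b_*+HS)$.

*Proof.* Go through the calm windows in $[t_0,n]$ by increasing length. Let $\mathrm{res}(W)$ be the set of steps of $W$ that lie in no selected proper subwindow. *Select* $W$ if $z(\mathrm{res}(W))\ge12\theta_W$.

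The selection is $\mathcal G$-measurable, and the sets $\mathrm{res}(W)$ of selected windows are disjoint. Singletons are never selected. Each half of $W$ is either selected or contributes less than $12\theta_W$ to $z(\mathrm{res}(W))$. So every selected window has $z(\mathrm{res}(W))\le24\theta_W$.

Let $I=[t_0,t^\dagger-1]$. The maximal calm windows inside $I$ partition $I$. A step of $I$ lies either in $\mathrm{res}(W)$ for a selected $W\subseteq I$, or in $\mathrm{res}(W)$ for an unselected maximal $W$. Hence
$$Y\le1+\sum_{W\text{ maximal}}12\,\theta_W+\sum_{W\subseteq I\text{ selected}}z(\mathrm{res}(W)).\tag{7}$$

Consider the first sum. The dyadic parent of a maximal window either is not contained in $I$ or is not calm. The first case occurs for at most two windows of each length. For the second case, there are at most $\min\{N,n/\ell\}$ non-calm windows of length $\ell$. They are long, so their halves have $\theta_W\le100\,b_*\sqrt{\ell/n}$. Summing two geometric series over $\ell=1,2,4,\dots$ gives
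$$\sum_\ell\min\{N,n/\ell\}\sqrt{\ell/n}\le7\sqrt N .$$
So the first sum in (7) is $O(Hb_*+\sqrt N\,b_*)$.

We split the second sum in (7) into three classes.

*Windows with $S_W>b_W$.* Each contributes at most $2400\,S_W$. Their total is at most $2400\,HS$.

*Other windows with $z(T_W)<6\theta_W$.* At least half of $z(\mathrm{res}(W))$ comes from steps that lie in marked windows. So these windows contribute at most
$$2\sum_{t=t_0}^nz_t\,\mathbb 1\{t\le t^\dagger\}\,\mathbb 1\{t\text{ lies in a marked window}\}.$$
Given $\mathcal G$, the event $\{t\le t^\dagger\}$ depends only on the marks and runs of windows that end before $t$. It is therefore independent of the marks of the windows containing $t$. The probability that one of those is marked is at most $1/10$. The expected contribution of this class is thus at most $\mathbb EY/5$.

*The remaining windows.* Order all windows by right endpoint, breaking ties by increasing length. Every proper subwindow of $W$ then precedes $W$. Let $E_W$ be the event that $W$ is selected, $S_W\le b_W$, $z(T_W)\ge6\theta_W$, and no predecessor of $W$ raises an alarm. It holds for each remaining window, because $W\subseteq I$.

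The event $E_W$ is determined by $\mathcal G$ and by the marks and runs of the predecessors of $W$. By Lemma 3(b),
$$\Pr(E_W\text{ holds and }W\text{ raises an alarm})\ge\frac{\theta_W}{2B_i}\Pr(E_W).$$
The events on the left are disjoint for different $W$. Hence $\sum_W\theta_W\Pr(E_W)\le2B_i$, and this class contributes at most $48B_i$ in expectation.

Take expectations in (7), move $\mathbb EY/5$ to the left, and use $Hb_*\le B_i$. ∎

#### Step 3: The total regret in a phase

We now work in the true phase, with the marks drawn at its start, and do not condition on $\mathcal G$. Given the past and the two proposals, the expected regret at step $t$ is
$$\frac{\rho_t+\sigma_t}2=\rho_t+\frac{\sigma_t-\rho_t}2 .$$
Both $\rho_t$ and the event that $t$ belongs to the phase are determined before the mode at $t$ is drawn. So the first terms sum to at most $\frac43\mathbb EY$ in expectation.

The second term vanishes unless $t$ has an unretired owner. We bound its expected sum over the steps at which the challenger of a given window $W$ is that owner.

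- If $W$ is long, we use that the score increment has conditional mean $(\rho_t-\sigma_t)/4$. By optional stopping, the expected sum is $-2$ times the expected final score, taken as $0$ if $W$ is unmarked. The score never falls below $-\theta_W-1$. So the expected sum is at most
$$2q_W(\theta_W+1)\le\frac{3\theta_W^2}{B_i}=\frac{3\cdot10^4\,b_*^2\,|W|}{nB_i}.$$
- If $W$ is short, Lemma 2(c) bounds the expected sum by $q_W|W|J/(2L)=50\,b_*^2|W|/(nB_i)$.

Since $\sum_W|W|\le Hn$, all challengers together cost at most $30\,b_*$. With Lemma 4, the expected regret of phase $i$, given the history before it, is
$$O\big(2^iHb_*+\sqrt N\,b_*+HS\big).\tag{8}$$

#### Step 4: The number of phases

We may assume $S\le n$, since $R(n)\le n$. Let $i^*$ be the smallest $i\ge0$ with $2^i\ge\max\{\sqrt N,S/b_*\}$. Because $N\le2n$, we have $i^*=O(H)$.

Consider an extended phase $i\ge i^*$. Each $P_t$ is drawn before the mode at $t$, and Lemma 2(a) applies to the leader given $F$. Since $b(n/4^i)=2^{-i}b_*$,
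$$\mathbb E\,z([t_0,n])=3\,\mathbb E\sum_{t\in[t_0,n]\setminus F}\rho_t\le3\big(S+2\cdot2^{-i}b_*(N+4^i)\big)\le15\cdot2^ib_* .$$
By Lemma 3(a) and Markov's inequality, the probability of any alarm in this phase is at most
$$\sum_Wq_W\Big(\frac{\mathbb E\,z(W)}{\theta_W}+\frac1n\Big)\le\frac{15\cdot2^iHb_*}{B_i}+\frac15\le\frac14 .$$

So phase $i\ge i^*$ is reached with probability at most $4^{i^*-i}$. Summing (8) over all phases gives
$$R(n)=O\Big(2^{i^*}Hb_*+(i^*+1)\big(\sqrt N\,b_*+HS\big)\Big)=O\big(H\sqrt N\,b_*+H^2S\big).$$
Since $H=O(\Lambda)$ and $b_*=J\sqrt{\Lambda n/L}$, this proves Theorem 2. ∎
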